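\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\PP}{\mathcal P}

\title{Generalized Bayesian Nash Equilibrium without Concavity, Growth or H\"older Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a generalized Bayesian game, the actions available to a player depend on its private type and on the strategies of its rivals. Tao and Xu proved that such a game has a continuous generalized Bayesian Nash equilibrium (GBNE) when the expected utilities are strictly quasi-concave, the constraints are convex, and H\"older, growth and Slater conditions hold uniformly over types and rival strategies. We replace these requirements by conditions on each decision problem separately: against every pure strategy profile, every type has a unique optimal action, and a constraint qualification holds there. The utilities need no concavity, and the constraints may be smooth and non-convex. The result holds for two players, and for any number of players whose posteriors have densities. Its main ingredient, proved with the Borsuk--Ulam theorem, is that uniqueness of the optimal action passes from pure strategies to their randomized limits. Examples show that existence can fail if finitely many types are indifferent, if the constraint qualification is dropped, or if the posteriors are singular. We also prove that polynomial approximations have subsequences converging to a continuous GBNE.
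\end{abstract}

\noindent\textbf{MSC codes.} 91A27, 91A06, 91A10, 90C31

\section{Introduction}

Bayesian games, introduced by Harsanyi \cite{Har}, describe competition among players who observe their own types and hold probabilistic beliefs about the types of the others. A pure strategy is a function from types to actions. With a continuum of types, the strategy space is not compact in any of the usual norms, and Brouwer's theorem is not available even when all optimal responses are unique.

Research on continuous equilibria has mostly obtained compactness from equicontinuity of the optimal responses. Meirowitz \cite{Mei} assumed this property, together with strict quasi-concavity. Guo, Xu and Zhang \cite{GXZ} derived it from a growth condition and Lipschitz dependence on types. Tao and Xu \cite{TX} introduced the generalized Bayesian Nash equilibrium (GBNE), in which each player faces expected value constraints that involve its type and its rivals' strategies. Their main result \cite[Theorem 3.3]{TX} gives a H\"older continuous GBNE. Besides compactness and continuity, it requires:
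\begin{enumerate}
\item[(T1)] strict quasi-concavity of the expected utilities;
\item[(T2)] convexity of the constraints;
\item[(T3)] H\"older continuity of the expected utilities and constraints;
\item[(T4)] Slater's condition with a fixed positive margin;
\item[(T5)] a growth condition of power type at the optimal action.
\end{enumerate}
The constants in (T3)--(T5) must be the same for all types and all rival strategies. More recently, Su and Xu \cite{SX} obtained unique Lipschitz equilibria by a contraction argument, for fixed action sets, strongly concave utilities and small cross effects. Continuous equilibria of risk-averse games are studied in \cite{TX2}.

A second line of research obtains compactness by allowing randomization. Milgrom and Weber \cite{MW} and Balder \cite{Bal} proved in this way that unconstrained games with absolutely continuous information have randomized equilibria. To recover a pure equilibrium one usually applies a purification theorem in the tradition of \cite{DWW}. This needs further structure on the information \cite{RR,HS}, and it can fail for continuous actions even with independent types \cite{KRS}. If the utilities themselves are strictly concave, the best reply to a randomized profile is unique and no purification is needed. That shortcut does not apply directly when the hypotheses, as in \cite{TX}, concern only responses to \emph{pure} profiles. A limit of programs with unique solutions may have many solutions, and a limit of strictly feasible systems need not be strictly feasible.

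We show that neither kind of degeneration occurs for the programs arising in a Bayesian game with densities. The paper makes three contributions.

\begin{enumerate}
\item[(a)] \textbf{Uniqueness passes to randomized limits.} Consider a program whose data are integrals of pure strategies. If it has a unique solution satisfying a constraint qualification for every pure profile, then the same holds for every randomized limit of pure profiles (Theorem \ref{thm:para}). The objective is only continuous, and the constraints are weakly convex. Lyapunov's convexity theorem does not give this directly, since global optimality amounts to infinitely many inequalities.

\item[(b)] \textbf{Existence of a continuous GBNE.} For two players, or for posteriors with densities, Theorem \ref{thm:main} removes (T3) and (T5). It replaces (T1) by uniqueness of the optimal action, (T2) by weak convexity, and (T4) by a constraint qualification at the solution, with no uniform margin. The theorem is stated so as to contain the existence assertion of \cite[Theorem 3.3]{TX}. To our knowledge it is new even for unconstrained two-player games with independent types. Three examples mark its limits.

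\item[(c)] \textbf{Convergence of polynomial GBNEs.} Tao and Xu show that uniform cluster points of polynomial GBNEs are equilibria, but not that cluster points exist. For convex constraints and continuous densities, we prove that a subsequence always converges in mean to a continuous GBNE (Theorem \ref{thm:poly}).
\end{enumerate}

The proof of (a) combines three classical devices: the sphere of sign patterns used to prove the Hobby--Rice theorem \cite{HR,Pin}, Lindenstrauss's extreme point argument \cite{Lin}, and the chattering approximation of relaxed controls \cite{Gam}. The new step is to apply the Borsuk--Ulam theorem to the optimal solution itself, rather than to finitely many integrals.

Section 2 sets up the model and two applications. Section 3 contains the existence theory and the counterexamples. Section 4 treats polynomial approximation.

\section{The model}

Let $N:=\{1,\dots,n\}$ with $n\ge2$. Player $i$ has a non-empty compact type space $\Theta_i\subset\R^{d_i}$ and a non-empty, convex and compact action space $\A_i\subset\R^{n_i}$. The subscript $-i$ refers to the rivals of $i$, and $\Theta:=\prod_i\Theta_i$. The prior $\eta$ has marginals $\eta_i$. For every $\theta_i$ we fix a posterior $\eta_i(\cdot|\theta_i)$, which is a Borel probability measure on $\Theta_{-i}$. The set of Borel maps $f_i:\Theta_i\to\A_i$ is denoted by $\F_i$, and $\F:=\prod_i\F_i$.

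\subsection{Generalized Bayesian Nash equilibrium}

We allow player $i$ an auxiliary variable $w_i$ which enters only its own problem. It ranges over a non-empty, convex and compact subset $W_i$ of a Euclidean space. Write $x_i=(a_i,w_i)\in X_i:=\A_i\times W_i$. The model of \cite{TX} is the case where each $W_i$ is a singleton.

The utility $u_i:X_i\times\A_{-i}\times\Theta\to\R$ and the constraint function $g_i:X_i\times\A_{-i}\times\Theta\to\R^{m_i}$ are continuous. An unconstrained player has $g_i\equiv-1$. For $f_{-i}\in\F_{-i}$ put
\begin{align*}
\rho_i(x_i,f_{-i},\theta_i)&:=\int_{\Theta_{-i}}u_i(x_i,f_{-i}(\theta_{-i}),\theta)\,d\eta_i(\theta_{-i}|\theta_i),\\
h_i(x_i,f_{-i},\theta_i)&:=\int_{\Theta_{-i}}g_i(x_i,f_{-i}(\theta_{-i}),\theta)\,d\eta_i(\theta_{-i}|\theta_i).
\end{align*}
Type $\theta_i$ solves the program
\begin{equation}\label{eq:player}
P_i(f_{-i},\theta_i):\qquad\max_{x_i\in X_i}\ \rho_i(x_i,f_{-i},\theta_i)\quad\text{s.t.}\quad h_i(x_i,f_{-i},\theta_i)\le0 .
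\end{equation}

\begin{definition}[GBNE]
A profile $f^*\in\F$ is a GBNE if, for every $i\in N$ and every $\theta_i\in\Theta_i$, there is $w_i\in W_i$ such that $(f_i^*(\theta_i),w_i)$ solves $P_i(f^*_{-i},\theta_i)$.
\end{definition}

We need two notions for a continuous system $\psi=(\psi_1,\dots,\psi_m)\le0$ on a convex compact set $X$. Let $\bar\psi:=\max_k\psi_k$. We call $\psi$ \emph{$L$-weakly convex} if each $\psi_k+L\|\cdot\|^2$ is convex. The \emph{constraint qualification} (CQ) holds at a feasible point $x$ if
\begin{equation}\label{eq:cq}
\limsup_{s\downarrow0}\frac{\bar\psi(x+s(y-x))}{s}<0\quad\text{for some }y\in X .
\end{equation}
For convex $\psi$ this is equivalent to the existence of a Slater point. For differentiable $\psi$ it is the Mangasarian--Fromovitz condition relative to $X$.

\subsection{Applications}

The following games fall outside the assumptions of \cite[Theorem 3.3]{TX} and are covered by Theorem \ref{thm:main}. In both, the types are independent or have a continuous positive joint density.

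\begin{example}[Production with economies of scope]
Let $\A_i=[0,1]^{n_i}$, with no auxiliary variable, and
\[
u_i=a_i^TBa_i+b^Ta_i,\qquad g_{ik}=a_i^TC_ka_i-1,\quad k=1,\dots,m_i .
\]
The coefficients are continuous functions of $(a_{-i},\theta)$. The entries of $b$ are positive, the off-diagonal entries of $B$ are non-negative, and those of $C_k$ are non-positive. This sign pattern is familiar in quadratic programming \cite{KK}, and it is preserved by expectation. The objective need not be quasi-concave and the feasible set need not be convex. However, in the variables $z_l=a_{il}^2$ the objective is strictly concave and the constraints are convex, so \eqref{eq:player} has exactly one solution. The CQ holds with $y=0$, because every constraint is at most $(1-s)^2-1\le-s$ at $(1-s)a_i$ when $a_i$ is feasible.
\end{example}

\begin{example}[Cournot games with a CVaR constraint]
In \cite[Example 2.3]{TX}, firm $i$ requires the conditional value-at-risk of a continuous function $\tilde g_i(a,\theta)$ to be non-positive. By the formula of Rockafellar and Uryasev \cite{RU}, this is \eqref{eq:player} with
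\[
g_i=w_i+\beta^{-1}(\tilde g_i-w_i)_+,\qquad W_i=[\min\tilde g_i,\max\tilde g_i],
\]
where $\beta\in(0,1)$. The objective does not depend on $w_i$, so in general it is not strictly quasi-concave in $(a_i,w_i)$. Suppose that the profit is strictly concave in $a_i$, that $\tilde g_i$ is convex in $a_i$, and that for each $(f_{-i},\theta_i)$ some action has negative CVaR. Then the CQ holds, and the solution set of \eqref{eq:player} is the product of a single action and an interval.
\end{example}

\section{Existence of GBNE}

We first study the problem of a single type as a parametric program whose parameter is the rivals' profile. We then use the result to show that the optimal response operator is compact.

\subsection{Optimal solutions of a parametric program under randomization}

Let $X\subset\R^p$ be non-empty, convex and compact. We identify the program
\[
\max_{x\in X}\ \phi(x)\quad\text{s.t.}\quad\psi(x)\le0
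\]
with the element $P=(\phi,\psi)$ of $\PP:=C(X;\R^{1+m})$, which carries the supremum norm. Thus $P(x)=(\phi(x),\psi(x))$. Let $\PP_L$ be the closed set of programs with $L$-weakly convex constraints. We denote the set of optimal solutions by $X^*(P)$. In the spirit of Debreu's quasi-equilibria \cite{Deb}, we also use the larger set
\[
\hat X(P):=\{x\in X:\ \bar\psi(x)\le0,\ \text{and }\phi(x)\ge\phi(y)\text{ for all }y\in X\text{ with }\bar\psi(y)<0\}.
\]

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] The graph of $\hat X$ is closed in $\PP\times X$.
\item[(ii)] If the CQ holds at a feasible point $x$, then $\phi(x')\ge\phi(x)$ for all $x'\in\hat X(P)$. In particular, $\hat X(P)=X^*(P)$ if the CQ holds at an optimal solution.
\item[(iii)] For $(P,x)\in\PP_L\times X$, the problem
\[
M(P,x):=\min_{y\in X}\ \{\bar\psi(y)+(L+1)\|y-x\|^2\}
\]
has a unique minimizer $Y(P,x)$, and both $M$ and $Y$ are continuous. If $x$ is feasible, then the CQ holds at $x$ if and only if $M(P,x)<0$.
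\end{enumerate}
\end{lemma}

\begin{proof}
Part (i). Let $P^k\to P$ and $\hat X(P^k)\ni x^k\to x$. Then $\bar\psi(x)\le0$. If $\bar\psi(y)<0$, then for large $k$ we have $\bar\psi^k(y)<0$ and so $\phi^k(x^k)\ge\phi^k(y)$. Hence $\phi(x)\ge\phi(y)$.

Part (ii). By \eqref{eq:cq}, $x$ is a limit of strictly feasible points, and $\phi$ is continuous.

Part (iii). The function being minimized is strongly convex. This gives uniqueness, and continuity follows from Berge's maximum theorem. If \eqref{eq:cq} holds, the function is negative at $x+s(y-x)$ for small $s>0$, since the quadratic term is $O(s^2)$. Conversely, let $M(P,x)<0$ and $y=Y(P,x)$. The function is non-positive at $x$, so convexity gives $\bar\psi(x+s(y-x))\le sM(P,x)$ for $s\in[0,1]$.
\end{proof}

We now describe the parameter space. For $j$ in a finite index set, let $T_j$ and $B_j$ be non-empty compact subsets of Euclidean spaces, and let $Q_j$ be a Borel probability measure on $T_j$. Write $T$, $B$ and $Q$ for the products. A \emph{Young measure} is a Borel map $\tau$ from $T_j$ to the probability measures on $B_j$, identified up to $Q_j$-null sets. Young measures carry the coarsest topology for which all the functionals
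\begin{equation}\label{eq:test}
\tau\mapsto\int_{T_j}\varphi(t)\int_{B_j}c(b)\,\tau(t)(db)\,Q_j(dt),\qquad\varphi\in L^1(Q_j),\ c\in C(B_j),
\end{equation}
are continuous. We use two standard facts, see \cite{War,Bal}.
\begin{enumerate}
\item[(Y1)] The space of Young measures is compact and metrizable.
\item[(Y2)] Let $v(b,t)$ be Borel on $B\times T$ and continuous in $b$, with $\sup_b|v(b,\cdot)|\in L^1(Q)$. Then $\int_T\int_Bv(b,t)\prod_j\sigma_j(t_j)(db_j)\,Q(dt)$ is jointly continuous in the Young measures $(\sigma_j)_j$.
\end{enumerate}

Let $\Y(Q_j)$ be the set of Young measures $\tau$ such that $\tau(t)$ is a Dirac measure at every atom $t$ of $Q_j$. Evaluation at an atom is continuous, so this set is closed. Hence $\Sigma:=\prod_j\Y(Q_j)$ is compact and metrizable. We identify a Borel map $f_j:T_j\to B_j$ with $t\mapsto\delta_{f_j(t)}$, and call a profile of such maps \emph{pure}.

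A \emph{splitting} of $\sigma\in\Sigma$ is a pair $\sigma^+\ne\sigma^-$ in $\Sigma$ such that, for some index $j$, we have $\sigma_j=\frac12(\sigma_j^++\sigma_j^-)$ and $\sigma^\pm_l=\sigma_l$ for all $l\ne j$. The next lemma gives the three classical devices in the form we need. Here $\mathbb S^K$ is the unit sphere of $\R^{K+1}$.

\begin{lemma}\label{lem:young}
\begin{enumerate}
\item[(i)] There are continuous maps $\Pi_k:\Sigma\to\Sigma$, $k\ge1$, whose values are pure, such that $\Pi_k\sigma^k\to\sigma$ whenever $\sigma^k\to\sigma$.
\item[(ii)] If $\sigma\in\Sigma$ is not pure and $K\ge1$, there is a continuous map $\xi\mapsto\sigma^\xi$ from $\mathbb S^K$ to $\Sigma$ such that every pair $(\sigma^\xi,\sigma^{-\xi})$ is a splitting of $\sigma$.
\item[(iii)] There is a continuous $R:\Sigma\to\R$ such that $R(\sigma)<\max\{R(\sigma^+),R(\sigma^-)\}$ for every splitting.
\end{enumerate}
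\end{lemma}

\begin{proof}
Let $T_j'$ be $T_j$ with the atoms of $Q_j$ removed. Every Borel set $C\subset T_j'$ with $Q_j(C)>0$ carries a Borel function $\chi_C:C\to[0,1)$ which is uniformly distributed under $Q_j(\cdot|C)$.

Part (i). We define $\Pi_k$ on each component separately. Divide $T_j'$ into finitely many Borel cells of diameter at most $1/k$, and ignore the null cells. Choose a finite continuous partition of unity $(\pi_r)$ on $B_j$ and points $b_r\in B_j$ such that $\pi_r(b)=0$ when $\|b-b_r\|>1/k$. For a cell $C$ and $\tau\in\Y(Q_j)$, set
\[
\lambda_{C,r}(\tau):=\frac1{Q_j(C)}\int_C\int_{B_j}\pi_r\,d\tau(t)\,Q_j(dt).
\]
For $t\in C$, let
\[
(\Pi_k\tau)(t):=b_r\quad\text{if}\quad\sum_{l<r}\lambda_{C,l}(\tau)\le\chi_C(t)<\sum_{l\le r}\lambda_{C,l}(\tau).
\]
At the atoms, leave $\tau$ unchanged. The weights $\lambda_{C,r}$ are continuous. Therefore $\tau^l\to\tau$ implies $\Pi_k\tau^l\to\Pi_k\tau$ almost everywhere, and $\Pi_k$ is continuous.

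Let $v(b,t)$ be $1$-Lipschitz in each variable, and pick $t_C\in C$. The integrals of $v$ over $C$ against $\tau$ and against $\Pi_k\tau$ both lie within $2Q_j(C)/k$ of $Q_j(C)\sum_r\lambda_{C,r}(\tau)v(b_r,t_C)$. So the integrals over $T_j$ differ by at most $4/k$, uniformly in $\tau$. Since Lipschitz functions are dense in $L^1(Q_j)$ and in $C(B_j)$, the stated convergence follows.

Part (ii). Some $\sigma_j$ is not almost everywhere Dirac. Hence some coordinate function, rescaled to a map $c:B_j\to[0,1]$, has positive variance under $\sigma_j(t)$ for all $t$ in a subset of $T_j'$ of positive measure. Define probability measures
\[
\tau^\pm(t)(db):=\Big(1\pm\Big(c(b)-\int c\,d\sigma_j(t)\Big)\Big)\,\sigma_j(t)(db).
\]
Their average is $\sigma_j(t)$, and they differ wherever the variance is positive. Given $\xi\in\mathbb S^K$, cut $[0,1)$ into consecutive half-open intervals $I_0(\xi),\dots,I_K(\xi)$ of lengths $\xi_0^2,\dots,\xi_K^2$. Put
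\[
\sigma_j^\xi(t):=\tau^{\operatorname{sgn}\xi_l}(t)\quad\text{if }t\in T_j'\text{ and }\chi_{T_j'}(t)\in I_l(\xi).
\]
Leave the atoms and the other components unchanged. Replacing $\xi$ by $-\xi$ exchanges $\tau^+$ and $\tau^-$, so we obtain a splitting. As $\xi'\to\xi$, the measure of the set where $\sigma_j^{\xi'}\ne\sigma_j^\xi$ tends to zero. This gives continuity.

Part (iii). For each $j$, choose a sequence $(e_{j,l})_{l\geq1}$ of functionals \eqref{eq:test} which are bounded by $1$ and separate points. Take $R(\sigma):=\sum_{j,l}2^{-l}e_{j,l}(\sigma_j)^2$ and use the strict convexity of the square.
\end{proof}

Let $G:X\times B\times T\to\R^{1+m}$ be Borel and continuous in $(x,b)$, with $\sup_{x,b}\|G(x,b,\cdot)\|\in L^1(Q)$. Our parametric program is $P_\sigma=(\phi_\sigma,\psi_\sigma)$, where
\[
P_\sigma(x):=\int_T\int_BG(x,b,t)\prod_j\sigma_j(t_j)(db_j)\,Q(dt),\qquad\sigma\in\Sigma .
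\]
By dominated convergence, the functions $P_\sigma$ have a common modulus of continuity on $X$. Together with (Y2), this shows that $\sigma\mapsto P_\sigma$ is continuous from $\Sigma$ to $\PP$. For every splitting,
\begin{equation}\label{eq:mid}
P_\sigma=\tfrac12(P_{\sigma^+}+P_{\sigma^-}).
\end{equation}

\begin{assumption}\label{as:para}
There is $L\ge0$ such that, for every pure $f\in\Sigma$, we have $P_f\in\PP_L$, the set $X^*(P_f)$ is non-empty and convex, and the CQ holds at each of its points.
\end{assumption}

The following lemma is the central step. It says that a randomized profile can always be split without losing prescribed solutions.

\begin{lemma}[Splitting that preserves solutions]\label{lem:split}
Let Assumption \ref{as:para} hold. Let $\sigma\in\Sigma$ be not pure, let $Z\subset X^*(P_\sigma)$ be finite, and let $\Lambda:\Sigma\to\R^r$ be continuous. Then $\sigma$ has a splitting such that $\Lambda(\sigma^+)=\Lambda(\sigma^-)$ and
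\[
x\in\hat X(P_{\sigma^\pm}),\qquad P_{\sigma^\pm}(x)=P_\sigma(x)\qquad\text{for all }x\in Z .
\]
\end{lemma}

\begin{proof}
After increasing $r$, we may assume that the maps $\tau\mapsto P_\tau(x)$, $x\in Z$, are among the components of $\Lambda$. Let $K:=r+p+m+1$, and take $\sigma^\xi$ from Lemma \ref{lem:young}(ii). For $k\ge1$ consider
\[
\Gamma_k(\xi):=\hat X(P_{\Pi_k\sigma^\xi}),\qquad\xi\in\mathbb S^K .
\]
This mapping has a closed graph by Lemma \ref{lem:basic}(i). Its values are non-empty and convex by Lemma \ref{lem:basic}(ii) and Assumption \ref{as:para}, because $\Pi_k\sigma^\xi$ is pure. Cellina's approximate selection theorem \cite[Theorem 9.2.1]{AF} then provides a continuous map $z_k:\mathbb S^K\to X$ whose graph lies within distance $1/k$ of the graph of $\Gamma_k$.

By the Borsuk--Ulam theorem, every continuous map $\mathbb S^K\to\R^K$ takes equal values at some pair of antipodal points. Let $\pm\xi^k$ be such a pair for
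\[
\xi\mapsto\big(\Lambda(\sigma^\xi),\ z_k(\xi),\ P_{\sigma^\xi}(z_k(\xi))\big).
\]
Along a subsequence, $\xi^k\to\xi$ and $z_k(\xi^k)=z_k(-\xi^k)\to z$. Put $\sigma^\pm:=\sigma^{\pm\xi}$. By continuity,
\[
\Lambda(\sigma^+)=\Lambda(\sigma^-),\qquad P_{\sigma^+}(z)=P_{\sigma^-}(z).
\]
By the choice of $z_k$, there are $\zeta^k_\pm\to\pm\xi$ and points of $\Gamma_k(\zeta^k_\pm)$ converging to $z$. Lemma \ref{lem:young}(i) gives $\Pi_k\sigma^{\zeta^k_\pm}\to\sigma^\pm$. Hence $z\in\hat X(P_{\sigma^+})\cap\hat X(P_{\sigma^-})$ by Lemma \ref{lem:basic}(i).

It follows from \eqref{eq:mid} that $P_{\sigma^+}$, $P_{\sigma^-}$ and $P_\sigma$ agree on $Z\cup\{z\}$. In particular, $z$ is feasible for $P_\sigma$, and each $x\in Z$ is feasible for $P_{\sigma^\pm}$. Since $x$ solves $P_\sigma$,
\[
\phi_{\sigma^\pm}(x)=\phi_\sigma(x)\ge\phi_\sigma(z)=\phi_{\sigma^\pm}(z).
\]
As $z\in\hat X(P_{\sigma^\pm})$, we conclude that $x\in\hat X(P_{\sigma^\pm})$.
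\end{proof}

\begin{theorem}[Optimal solutions under randomization]\label{thm:para}
Under Assumption \ref{as:para}, the following hold for every $\sigma\in\Sigma$.
\begin{enumerate}
\item[(i)] $X^*(P_\sigma)=\hat X(P_\sigma)\ne\emptyset$, and the CQ holds at each point of this set.
\item[(ii)] For any $x',x''\in X^*(P_\sigma)$ there is a pure $f$ with $x',x''\in X^*(P_f)$.
\end{enumerate}
In particular, if $P_f$ has a unique solution for every pure $f$, then $P_\sigma$ has a unique solution for every $\sigma\in\Sigma$.
\end{theorem}

\begin{proof}
Part (i). Pure profiles are dense in $\Sigma$ by Lemma \ref{lem:young}(i). Hence every $P_\sigma$ belongs to $\PP_L$ and, by compactness of $X$, has a feasible point. So it has an optimal solution. By Lemma \ref{lem:basic}, it remains to show that the compact set
\[
D:=\{(\sigma,x)\in\Sigma\times X:\ x\in\hat X(P_\sigma),\ M(P_\sigma,x)\ge0\}
\]
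is empty. Suppose it is not. Among the maximizers of $\phi_\sigma(x)$ over $D$, choose $(\sigma,x)$ with $R(\sigma)$ largest. By Assumption \ref{as:para} and Lemma \ref{lem:basic}(ii)--(iii), $\sigma$ is not pure.

We claim that $x\in X^*(P_\sigma)$. Take any $x'\in X^*(P_\sigma)$. If the CQ holds at $x'$, then $\phi_\sigma(x)\ge\phi_\sigma(x')$ by Lemma \ref{lem:basic}(ii). If it fails, then $(\sigma,x')\in D$, and the same inequality follows from the choice of $(\sigma,x)$. This proves the claim.

Apply Lemma \ref{lem:split} with $Z=\{x\}$ and
\[
\Lambda(\tau):=\big(Y(P_\tau,x),\ \psi_\tau(Y(P_\tau,x))\big).
\]
Let $y:=Y(P_{\sigma^+},x)=Y(P_{\sigma^-},x)$. Then $\psi_{\sigma^+}(y)=\psi_{\sigma^-}(y)$, and by \eqref{eq:mid} both vectors equal $\psi_\sigma(y)$. Therefore
\[
M(P_{\sigma^\pm},x)=\bar\psi_\sigma(y)+(L+1)\|y-x\|^2\ge M(P_\sigma,x)\ge0 .
\]
Thus $(\sigma^\pm,x)\in D$ and $\phi_{\sigma^\pm}(x)=\phi_\sigma(x)$. One of $R(\sigma^\pm)$ exceeds $R(\sigma)$, which contradicts the choice of $(\sigma,x)$.

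Part (ii). The set $D':=\{\tau\in\Sigma:x',x''\in\hat X(P_\tau)\}$ is compact and contains $\sigma$. Let $\tau$ maximize $R$ over $D'$. By Part (i), $x'$ and $x''$ solve $P_\tau$. If $\tau$ were not pure, Lemma \ref{lem:split} with $Z=\{x',x''\}$ and constant $\Lambda$ would give a splitting of $\tau$ inside $D'$. This contradicts the maximality of $R(\tau)$. Hence $\tau$ is pure.
\end{proof}

\subsection{Existence of a continuous generalized Bayesian Nash equilibrium}

As in \cite{Mei,GXZ,TX}, we use Schauder's theorem: a continuous self-map of a non-empty closed convex subset of a Banach space has a fixed point if its image is relatively compact. We apply it in a space of integrable functions.

\begin{assumption}\label{as:main}
For each $i\in N$:
\begin{enumerate}
\item[(a)] $\rho_i(x_i,f_{-i},\cdot)$ and $h_i(x_i,f_{-i},\cdot)$ are continuous on $\Theta_i$ for each $x_i\in X_i$ and $f_{-i}\in\F_{-i}$;
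\item[(b)] for each $\theta_i$ there is $L\ge0$ such that $h_i(\cdot,f_{-i},\theta_i)$ is $L$-weakly convex for all $f_{-i}\in\F_{-i}$;
\item[(c)] for each $f_{-i}\in\F_{-i}$ and each $\theta_i$, the solution set of \eqref{eq:player} is the product of a single action, denoted by $\Psi_i(f_{-i})(\theta_i)$, and a non-empty convex subset of $W_i$, and the CQ holds at each solution;
\item[(d)] at least one of the following holds:
\begin{enumerate}
\item[(d1)] each posterior $\eta_i(\cdot|\theta_i)$ is absolutely continuous with respect to a product $\bigotimes_{j\ne i}Q_j$ of probability measures, which may depend on $i$ and $\theta_i$;
\item[(d2)] the family $\{\Psi_i(f_{-i}):f_{-i}\in\F_{-i}\}$ is equicontinuous.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:compare}
We compare these conditions with \cite[Assumption 3.1]{TX}.
\begin{enumerate}
\item[(i)] Condition (a) is part of that assumption. Condition (b) holds with $L=0$ under (T2). It also holds whenever $g_i$ has bounded second derivatives in $x_i$.
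\item[(ii)] Without auxiliary variables, (c) says that \eqref{eq:player} has exactly one solution and that the CQ holds there. This follows from (T1), (T2) and (T4).
\item[(iii)] Condition (d1) is automatic for $n=2$, as one can take the posterior itself for $Q_j$. For general $n$ it holds if the types are independent, or if the posteriors have Lebesgue densities.
\item[(iv)] Condition (d2) is the property that \cite[Theorem 3.1]{TX} derives from (T1)--(T5). We include it only so that singular posteriors admitted in \cite{TX} are also admitted here. Thus \cite[Assumption 3.1]{TX} implies Assumption \ref{as:main}.
\end{enumerate}
\end{remark}

\begin{theorem}[Existence of a continuous GBNE]\label{thm:main}
Under Assumption \ref{as:main}, the game has a GBNE, and every GBNE is continuous. Moreover, every sequence of GBNEs has a subsequence which converges at every type to a GBNE.
\end{theorem}

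\begin{proof}
Call a program $P$ on $X_i$ \emph{determinate} if $\hat X(P)$ is non-empty and all its points have the same action component, denoted by $\alpha(P)$. By Lemma \ref{lem:basic}(i) and compactness of $X_i$, the map $\alpha$ is continuous on the set of determinate programs. By (c) and Lemma \ref{lem:basic}(ii), each $P_i(f_{-i},\theta_i)$ is determinate, and
\[
\Psi_i(f_{-i})(\theta_i)=\alpha(P_i(f_{-i},\theta_i)).
\]
Since $u_i$ and $g_i$ are uniformly continuous, these programs have a common modulus of continuity on $X_i$. For them, pointwise convergence on $X_i$ therefore implies uniform convergence. By (a), the map $\theta_i\mapsto P_i(f_{-i},\theta_i)$ is continuous, and so is $\Psi_i(f_{-i})$.

The GBNEs are the fixed points of $\Psi(f):=(\Psi_i(f_{-i}))_{i\in N}$, so every GBNE is continuous. We prove the other assertions in four steps.

\underline{Step 1: reference measures.} Choose a dense sequence $(\theta_i^l)_{l\ge1}$ in each $\Theta_i$, with repetitions allowed. Let $\nu_{ij}^l$ be the marginal of $\eta_i(\cdot|\theta_i^l)$ on $\Theta_j$, and set
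\[
\mu_j:=\frac1{n-1}\sum_{i\ne j}\sum_{l\ge1}2^{-l}\nu_{ij}^l .
\]
If $f_j=f_j'$ holds $\mu_j$-almost everywhere for each $j\ne i$, then
\begin{equation}\label{eq:null}
P_i(f_{-i},\theta_i)=P_i(f'_{-i},\theta_i)\quad\text{for every }\theta_i\in\Theta_i .
\end{equation}
Indeed, the equality holds at each $\theta_i^l$, and both sides are continuous in $\theta_i$. Hence $\Psi$ induces a self-map of
\[
\mathcal Z:=\prod_{j\in N}\{f_j\in L^1(\mu_j;\R^{n_j}):\ f_j\in\A_j\ \ \mu_j\text{-a.e.}\},
\]
which is a non-empty closed convex subset of a Banach space.

\underline{Step 2: continuity.} Suppose that $f^k\to f$ at every type. Dominated convergence gives $P_i(f^k_{-i},\theta_i)\to P_i(f_{-i},\theta_i)$ for each $\theta_i$. Hence $\Psi(f^k)\to\Psi(f)$ at every type, and therefore in $\mathcal Z$.

Now suppose only that $f^k\to f$ in $\mathcal Z$. Each subsequence has a further subsequence which converges everywhere after modification on null sets. By \eqref{eq:null} and the previous paragraph, $\Psi(f^k)\to\Psi(f)$ in $\mathcal Z$.

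\underline{Step 3: compactness.} Let $(f^k)$ be any sequence in $\F$. We show that a subsequence of $(\Psi(f^k))$ converges at every type. By the Arzel\`a--Ascoli theorem, we may assume that $\Psi_i(f^k_{-i})$ converges for every player satisfying (d2). By (Y1), we may also assume that $f_j^k$ converges in $\Y(\mu_j)$ for each $j$. No further subsequence will be taken.

Fix a player $i$ satisfying (d1) and a type $\theta_i$. Let $q$ be a Borel density of $\eta_i(\cdot|\theta_i)$ with respect to $\bigotimes_{j\ne i}Q_j$. We use Section 3.1 with $X=X_i$, with $T_j=\Theta_j$ and $B_j=\A_j$ for $j\ne i$, and with
\[
G(x_i,a_{-i},\theta_{-i}):=q(\theta_{-i})\,(u_i,g_i)(x_i,a_{-i},\theta).
\]
For a pure profile, $P_{f_{-i}}=P_i(f_{-i},\theta_i)$. Assumption \ref{as:para} follows from (b) and (c). By Theorem \ref{thm:para} and (c), the program $P_\sigma$ is determinate for every $\sigma\in\Sigma$.

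By the Lebesgue decomposition, there are $\mu_j$-null Borel sets $E_j$ such that the restriction of $Q_j$ to $\Theta_j\setminus E_j$ has a density $r_j$ with respect to $\mu_j$. Let $\tilde f_j^k$ equal a fixed action on $E_j$ and equal $f_j^k$ elsewhere. For $\varphi\in L^1(Q_j)$ and $c\in C(\A_j)$,
\[
\int\varphi\,c(\tilde f_j^k)\,dQ_j=\int\varphi\,r_j\,c(f_j^k)\,d\mu_j+\text{a constant independent of }k .
\]
The right-hand side converges, because $\varphi r_j\in L^1(\mu_j)$. As $\Sigma$ is compact, $\tilde f^k_{-i}$ converges to some $\sigma\in\Sigma$. By \eqref{eq:null},
\[
P_i(f^k_{-i},\theta_i)=P_{\tilde f^k_{-i}}\to P_\sigma .
\]
The limit is determinate, so $\Psi_i(f^k_{-i})(\theta_i)\to\alpha(P_\sigma)$.

Thus $\Psi(f^k)$ converges at every type, and by bounded convergence also in $\mathcal Z$. This shows that $\Psi(\mathcal Z)$ is relatively compact.

\underline{Step 4: conclusion.} Schauder's theorem gives $f\in\F$ with $f_j=\Psi_j(f_{-j})$ $\mu_j$-almost everywhere for all $j$. Put $f^*:=\Psi(f)$. By \eqref{eq:null}, $\Psi(f^*)=\Psi(f)=f^*$ at every type, so $f^*$ is a GBNE.

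Finally, let $f^k=\Psi(f^k)$ be GBNEs. By Step 3, a subsequence converges at every type to some $f\in\F$. By Step 2, $f=\Psi(f)$.
\end{proof}

\begin{remark}
No modulus of continuity can be asserted under Assumption \ref{as:main}. Any continuous map $c_i:\Theta_i\to\A_i$ is the equilibrium strategy of an unconstrained player with utility $-\|a_i-c_i(\theta_i)\|^2$. When (T1)--(T5) hold, the H\"older estimate of \cite[Theorem 3.1]{TX} applies to every optimal response, and hence to the equilibrium found here.
\end{remark}

\subsection{Limits of the existence theorem}

Uniqueness in (c) cannot be relaxed to uniqueness for almost every type, or even for all but finitely many types. The example uses a matching pennies mechanism, as do those of \cite{RR,KRS}.

\begin{example}[Finitely many indifferent types]
Two unconstrained players have independent uniform types in $[0,1]$ and actions in $[-1,1]$. For $\{i,j\}=\{1,2\}$, let
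\[
u_i=a_i^2+(-1)^ia_i\big(a_je^{\theta_1\theta_2}+(1-a_j^2)e^{2\theta_i}\big).
\]
Conditions (a), (b) and (d1) hold. We have $\rho_i=a_i^2+(-1)^ia_i\,c_{f_j}(\theta_i)$, where
\[
c_f(s):=\int_0^1f(t)e^{st}\,dt+e^{2s}\int_0^1(1-f(t)^2)\,dt .
\]
The entire function $c_f$ is never identically zero. Otherwise, letting $s\to\infty$ would give $|f|=1$ almost everywhere, and then all moments of $f$ would vanish, which is impossible. Hence, against any $f_j$, all but finitely many types have the unique optimal action $(-1)^i\operatorname{sgn}c_{f_j}(\theta_i)$.

Suppose that $(f_1,f_2)$ is a GBNE. Then $|f_1|=|f_2|=1$, and
\[
0>-\int_0^1|c_{f_2}|=\int_0^1\!\!\int_0^1f_1(s)f_2(t)e^{st}\,ds\,dt=\int_0^1|c_{f_1}|>0 .
\]
So the game has no GBNE, continuous or otherwise.
\end{example}

The constraint qualification is needed already under complete information.

\begin{example}[Failure of the CQ]
Two players have one type each and actions in $[0,1]$. Player 1 maximizes $a_1$ subject to $a_1a_2\le0$. Player 2 maximizes $-(a_2-a_1)^2$. The optimal responses are unique. Player 2 copies $a_1$, while player 1 chooses $1$ if $a_2=0$ and $0$ otherwise. There is no equilibrium.
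\end{example}

Finally, (d) cannot be deleted, even for unconstrained games with strictly concave expected utilities. Our example has five players, and we make no claim for three or four.

\begin{example}[Singular posteriors]
Players $1,\dots,4$ have types in $[0,1]^2$ and actions in the closed unit disc of $\mathbb C$. Let $\theta_1=(s,t)$ be uniform, and let $\theta_2=(s+\varepsilon\sqrt2\bmod1,\,t)$, where $\varepsilon\in\{0,1\}$ is an independent fair coin. The pair $(\theta_3,\theta_4)$ is an independent copy of $(\theta_1,\theta_2)$.

The supports of $(\theta_1,\theta_2)$ given $\varepsilon=0$ and given $\varepsilon=1$ are disjoint compact sets. So there is a continuous function $c$ with values in $[-1,1]$ such that $c(\theta_1,\theta_2)=(-1)^\varepsilon$. Define
\[
v_{12}:=\tfrac12\big(1-c(\theta_1,\theta_2)\operatorname{Re}(a_1\bar a_2)\big)\in[0,1],
\]
and define $v_{34}$ in the same way. Let $J(f_1,f_2)$ be the expectation of $v_{12}$ under $(f_1,f_2)$.

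First, $J$ is always positive. If $J(f_1,f_2)=0$, then almost everywhere $|f_1|=1$, $f_2=f_1$ and $f_1(s+\sqrt2\bmod 1,t)=-f_1(s,t)$. Since $e^{2\pi\mathrm il\sqrt2}\ne-1$ for every integer $l$, all Fourier coefficients of $f_1(\cdot,t)$ vanish for almost every $t$. This contradicts $|f_1|=1$.

Next we construct strategies that make $J$ small. Let $\kappa(\omega)\in[0,1]$ be the value of $J$ when both players use $(s,t)\mapsto e^{2\pi\mathrm i\omega s}$. For integers $l$ we have $\kappa(l)=\frac14(1+\cos(2\pi l\sqrt2))$. Hence for each $k\ge1$ there is an integer $l_k$ with $\kappa(l_k)\le4^{-k}/2$. Let $\omega:[1,\infty)\to\R$ be continuous and equal to $l_k$ on $[k,k+1-4^{-k}/2]$. For $r\in(0,1]$, put
\[
\gamma_r(s,t):=\exp\big(2\pi\mathrm i\,s\,\omega(t+1/r)\big).
\]
If $k\le1/r<k+1$, then
\begin{equation}\label{eq:small}
J(\gamma_r,\gamma_r)=\int_{1/r}^{1/r+1}\kappa(\omega(y))\,dy\le4^{-k}+4^{-k-1}<\frac1{k+1}<r .
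\end{equation}

Player 5 has one type and chooses $(r,r')\in[0,1]^2$. With $r\gamma_r:=0$ at $r=0$, the following utilities are continuous:
\begin{align*}
u_i&=-(r+v_{34})|a_i|^2+4\operatorname{Re}\big(\bar a_i\,r\gamma_r(\theta_i)\big),&&i=1,2,\\
u_i&=-(r'+v_{12})|a_i|^2+4\operatorname{Re}\big(\bar a_i\,r'\gamma_{r'}(\theta_i)\big),&&i=3,4,\\
u_5&=-(r-v_{34})^2-(r'-v_{12})^2 .
\end{align*}
For $i\le4$, independence of the two pairs shows that $\rho_i$ is obtained by replacing $v_{34}$ with $J(f_3,f_4)$, or $v_{12}$ with $J(f_1,f_2)$. Since $J>0$, all expected utilities are strictly concave, and (a)--(c) hold.

In an equilibrium, player 5 chooses $r=J(f_3,f_4)>0$ and $r'=J(f_1,f_2)>0$. The other players must then choose $f_1=f_2=\gamma_r$ and $f_3=f_4=\gamma_{r'}$. By \eqref{eq:small}, both $r'<r$ and $r<r'$. Hence there is no GBNE.
\end{example}

\section{Convergence of polynomial GBNEs}

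In this section there are no auxiliary variables. Let $S_i^d$ be the set of polynomial maps of degree at most $d$ which send $\Theta_i$ into $\A_i$. Following \cite[Section 4]{TX}, a \emph{polynomial GBNE} of degree $d$ is a profile $f^d$ in which each $f_i^d$ solves
\begin{equation}\label{eq:poly}
\max_{\pi\in S_i^d}\int_{\Theta_i}\rho_i(\pi(\theta_i),f^d_{-i},\theta_i)\,d\eta_i(\theta_i)\quad\text{s.t.}\quad h_i(\pi(\theta_i),f^d_{-i},\theta_i)\le0\ \ \forall\theta_i\in\Theta_i .
\end{equation}
Their existence for concave utilities is the subject of \cite[Theorem 4.1]{TX}. The convergence result \cite[Theorem 4.2]{TX} applies when the sequence has a uniform cluster point. The next theorem needs no such hypothesis.

\begin{theorem}\label{thm:poly}
Let Assumption \ref{as:main}(c) hold, and let each $h_i$ be convex in $a_i$. Suppose that
\[
d\eta_i(\theta_{-i}|\theta_i)=q_i(\theta)\prod_{j\ne i}d\eta_j(\theta_j),\qquad i\in N,
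\]
with $q_i$ continuous on $\Theta$. Then every sequence of polynomial GBNEs $f^d$ with $d\to\infty$ has a subsequence along which
\[
\int_{\Theta_i}\|f_i^d-f_i^*\|\,d\eta_i\to0,\qquad i\in N,
\]
for some continuous GBNE $f^*$.
\end{theorem}

\begin{proof}
Pass to a subsequence such that $f_j^d\to\sigma_j$ in $\Y(\eta_j)$ for each $j$, and fix $i$. By (Y2), the functions $(\rho_i,h_i)(\cdot,f^d_{-i},\cdot)$ converge pointwise on $\A_i\times\Theta_i$ to the expected utility and constraint against $\sigma_{-i}$, which we denote by $(\rho^\infty,h^\infty)$. The convergence is uniform, because $q_iu_i$ and $q_ig_i$ are uniformly continuous.

By Theorem \ref{thm:para}, the limit program of each type $\theta_i$ has a unique solution $f_i^*(\theta_i)$. This is the only point of $\hat X$ for that program, and the CQ holds there. Hence $f_i^*$ is continuous by Lemma \ref{lem:basic}(i), and each type has a strictly feasible action. Since $h^\infty$ is continuous, and convex in $a_i$, a partition of unity on $\Theta_i$ gives a continuous $\bar f_i:\Theta_i\to\A_i$ with $h^\infty(\bar f_i(\theta_i),\theta_i)<0$ for all $\theta_i$.

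For $\epsilon\in(0,1)$, the map $(1-\epsilon)f_i^*+\epsilon\bar f_i$ is strictly feasible at every type. It is a uniform limit of polynomial maps into $\A_i$: extend it to a continuous $\A_i$-valued map on a cube containing $\Theta_i$, and take Bernstein polynomials. Any sufficiently close polynomial is strictly feasible for $h^\infty$, and therefore feasible in \eqref{eq:poly} for all large $d$. Compare $f_i^d$ with such a polynomial and let $d\to\infty$. Letting the approximation error and then $\epsilon$ tend to zero, we obtain
\begin{equation}\label{eq:limit}
\int_{\Theta_i}\int_{\A_i}\rho^\infty(a_i,\theta_i)\,\sigma_i(\theta_i)(da_i)\,d\eta_i\ \ge\ \int_{\Theta_i}\rho^\infty(f_i^*(\theta_i),\theta_i)\,d\eta_i .
\end{equation}
Feasibility of $f_i^d$ and uniform convergence also give
\[
\int_{\Theta_i}\int_{\A_i}\|(h^\infty(a_i,\theta_i))_+\|\,\sigma_i(\theta_i)(da_i)\,d\eta_i=0 .
\]
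So for almost every $\theta_i$, the measure $\sigma_i(\theta_i)$ is concentrated on the feasible set of the limit program. By \eqref{eq:limit} and uniqueness of the solution, $\sigma_i(\theta_i)=\delta_{f_i^*(\theta_i)}$ almost everywhere.

This holds for every player. Hence the limit program of type $\theta_i$ is $P_i(f^*_{-i},\theta_i)$, and $f^*$ is a GBNE. Testing the convergence $f_i^d\to\sigma_i$ against the function $\|a_i-f_i^*(\theta_i)\|$ gives convergence in mean.
\end{proof}

\end{document}
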